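\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tO}{\tilde O}
\newcommand{\tx}{\tilde x}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Price Of Feedback In Dynamic Regression Parameter Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the process and observation variances of a dynamic linear regression whose regressors are chosen in response to past observations. For unit regressors fixed in advance, both variances can be learned from $T$ observations at a rate of about $T^{-1/2}$, whatever the directions of the regressors. We show that under feedback this fails in every dimension $n\ge2$, even for Gaussian noise and a known policy: no estimator converges at any polynomial rate. We then determine the rate under the two standard remedies. If every $L$ consecutive regressors excite all directions, the minimax error is $L/\sqrt T$, up to a factor $\sqrt{\log L}$. If the regressors carry an independent perturbation of size $\rho\ge(\log T)/T$, it is $(\rho T)^{-1/2}$, up to constants. The upper bounds are attained by two or three runs of online gradient descent. They need only four moments of the noise, and allow the regressors to depend on the hidden state. The lower bounds come from a policy that steers the difference between two Kalman filters.
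\end{abstract}

\section{Introduction}

In a dynamic linear regression \citep{WH}, a coefficient vector $X_t\in\RR^n$ performs a random walk and is seen through one noisy linear measurement per step:
\begin{align}
X_{t+1}&=X_t+h_t, \label{eq:state}\\
Y_t&=\ip{X_t}{u_t}+z_t. \label{eq:obs}
\end{align}
The process noise $h_t$ has covariance $\sigma^2I$, the observation noise $z_t$ has variance $\eta^2$, and $X_0=0$. The data are the pairs $(u_t,Y_t)$, $1\le t\le T$. The state is tracked by the Kalman filter, which starts from $m_1=0$, $P_1=\sigma^2I$ and computes
\begin{equation}\label{eq:kalman}
\begin{aligned}
v_t&=\ip{u_t}{P_tu_t}+\eta^2, & m_{t+1}&=m_t+k_t\,(Y_t-\ip{u_t}{m_t}),\\
k_t&=P_tu_t/v_t, & P_{t+1}&=P_t-v_tk_tk_t^*+\sigma^2I .
\end{aligned}
\end{equation}
The two variances set the speed at which the filter forgets, and in practice they must be learned. \citet{KMMC} gave the first finite sample guarantees for this task, and asked which characteristics of the data govern the rate. Their estimator, STVE, has an error of about $T^{-1/2}$. A notable feature of their result is that it needs no observability assumption.

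In that analysis the vectors $u_t$ are arbitrary, but they are chosen before the noise is drawn. Often they are not. A seller tracks a drifting demand curve in order to set the next price, and a controller tracks a drifting plant in order to choose the next input. In such cases $u_t$ is a function of earlier observations.

Feedback may look harmless here. With Gaussian noise, (\ref{eq:kalman}) still gives the exact posterior \citep{CKS}, and the likelihood of $(\sigma,\eta)$ is the same as if the realized regressors had been fixed. Moreover, every fixed sequence of unit regressors is informative about $(\sigma,\eta)$, so there is no bad sequence for a policy to settle on.

We show that feedback nevertheless changes the rate, and we find the new rates. For each fixed $n\ge2$ they are as follows, where $n\le L\le\sqrt T$ and $(\log T)/T\le\rho\le1/n$.
\begin{center}
\begin{tabular}{lll}
\toprule
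Regressors & Lower bound & Upper bound\\
\midrule
Fixed unit vectors \citep{KMMC} & & $T^{-1/2}\log^2T$\\
Feedback, unit vectors & $(\log T)^{-1/2}$ & \\
Feedback, Gram matrix $\succeq I$ in every window of length $L$ & $L/\sqrt{T\log L}$ & $L/\sqrt T$\\
Feedback, independent perturbation of size $\rho$ & $(\rho T)^{-1/2}$ & $(\rho T)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Thus observability, which is not needed without feedback, controls the rate under feedback. One might expect each of the $T/L$ windows to supply a unit of information, which would give the rate $\sqrt{L/T}$. In fact polynomial rates are lost already at $L=\sqrt T$. The last row quantifies the value of exploration. A perturbation of total energy $\mathcal X=\rho^2T$ gives the error $(T\mathcal X)^{-1/4}$. Bounded energy therefore gives $T^{-1/4}$, while the rate $T^{-1/2}$ requires energy proportional to $T$.

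Section \ref{sec:lit} discusses earlier work and Section \ref{sec:not} fixes the assumptions. Section \ref{sec:over} gives the estimators and the main theorems. Section \ref{sec:prop} constructs the policy behind the lower bounds. The remaining proofs are in the Supplementary Material.

\section{Literature}\label{sec:lit}

Three lines of work are relevant.

(i) \emph{Noise variance estimation.} Correlation methods go back to \citet{Mehra}. Their versions for time varying systems \citep{Belanger,Dunik} have asymptotic guarantees under uniform observability. The closest work is \citet{KMMC}. There one writes $Y=O_uSh+z$, with $S$ the summation operator and $O_u$ the observation operator, and applies the Hanson--Wright inequality to two quadratic forms built from the pseudo-inverse of $O_uS$. These methods treat the regressors as given. Under feedback, $O_u$ depends on $h$ and $z$.

(ii) \emph{Tracking with random regressors.} \citet{Guo90,Guo94} bounds the tracking error of Kalman and gradient algorithms under stochastic excitation conditions that allow feedback; see \citet{JZG} for a recent extension. These results concern the state. The energy identity that we use is classical in adaptive filtering \citep{YS}, where it predicts the error of a filter from known variances. We solve it for the variances, and choose the step sizes so that the resulting equations have optimal accuracy. The rate $(\rho T)^{-1/2}$ parallels that for the volatility of a diffusion observed in strong noise \citep{GJ}.

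(iii) \emph{Estimation in closed loop.} Regression with a constant coefficient and adaptive regressors is treated in \citet{LW} and \citet{DMST}. It is classical that feedback can destroy identifiability \citep{GLS}; see \citet{Lee} for recent lower bounds. Two devices in our constructions come from this literature. Making the forecast vanish is the principle of the self tuning regulator \citep{AW}. Choosing an action at which two hypotheses give the same forecast is the uninformative price of \citet{HKZ}. In that pricing problem a constant action is uninformative. In ours no fixed design is, and the uninformative direction is itself a random process that has to be controlled.

We are not aware of earlier finite sample upper or lower bounds for $(\sigma,\eta)$ under feedback.

\section{Notation}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $A^*$ for the transpose, and $\be_1,\dots,\be_n$ for the standard basis. The Gram matrix of a set of regressors is $\sum u_tu_t^*$. Throughout, $|u_t|\le2$.

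Let $\F_t$ be a filtration such that $X_1,\dots,X_t$ and everything recorded before time $t$ are $\F_t$-measurable. Together with $u_t$ we may record an auxiliary vector $\xi_t$. We assume that $z_t$, $h_t$ and $(\F_t,u_t,\xi_t)$ are independent, that the noises are centered, and that $\E z_t^4\le\kappa^4$ and $\E|h_t|^4\le\kappa^4$. This is the setting of the upper bounds. It allows $u_t$ to depend on $X_t$.

A \emph{feedback policy} is more restricted. It chooses $u_t$ from the data recorded before time $t$ and from independent randomness, by a rule that is the same for all parameter values. The lower bounds use feedback policies and Gaussian noises.

The regressors are \emph{$L$-observable} if every $L$ consecutive ones have Gram matrix $\succeq I$. They are \emph{$\rho$-randomized} if
\[
|\xi_t|\le1\quad\text{and}\quad \E[\xi_tu_t^*\mid\F_t]=\rho I\quad\text{for all }t.
\]
The basic example is
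\begin{equation}\label{eq:dither}
u_t=\bar u_t+n\rho\,\xi_t,
\end{equation}
where the unit vector $\bar u_t$ is determined by the past, and $\xi_t$ is independent and uniform on the unit sphere.

Constants, including those in $O(\cdot)$ and $\lesssim$, may change between occurrences. In Theorem \ref{thm:upper} and its proof they are absolute. Elsewhere they may depend on $n,\sigma,\eta$.

\section{Overview of the approach}\label{sec:over}

We begin with an extreme case, in which feedback hides the drift completely.

\begin{prop}\label{prop:exact}
Let $n\ge2$, $\sigma,\eta>0$, and let the noises be Gaussian. There is a feedback policy under which the infinite sequence $(u_t,Y_t)_{t\ge1}$ has the same law for the variance pairs $(\sigma^2,\eta^2)$ and $(0,\sigma^2+\eta^2)$. Its regressors satisfy $|u_t|\le1$ and $\frac1T\sum_{t\le T}|u_t|^{-2}\le n(1+\eta^2/\sigma^2)$ for all $T$.
\end{prop}
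\begin{proof}
Run (\ref{eq:kalman}) with the first pair, and choose $u_t\perp m_t$ with $\ip{u_t}{P_tu_t}=\sigma^2$ by a fixed rule. Under both pairs the $Y_t$ are then independent $N(0,\sigma^2+\eta^2)$, and $u_t$ is the same function of them. Since $P_t\succeq\sigma^2I$, we have $|u_t|\le1$. Since $|P_tu_t|\ge\sigma^2/|u_t|$, we have
$\tr P_{t+1}\le\tr P_t+n\sigma^2-\sigma^4|u_t|^{-2}/(\sigma^2+\eta^2)$.
Sum over $t$ and use $\tr P_{T+1}\ge\tr P_1$.
\end{proof}

For $n=2$ and $\sigma=\eta=1$, at least half of these regressors have norm above $1/3$. Had the same vectors been fixed in advance, STVE would have recovered both variances (Section \ref{app:fixed}). So some assumption on the directions of the regressors is necessary.

To construct estimators, consider the online gradient recursion
\begin{equation}\label{eq:og}
x_1=0,\qquad e_t=Y_t-\ip{u_t}{x_t},\qquad x_{t+1}=x_t+w_te_t,\qquad w_t=\alpha_tu_t+\beta\xi_t ,
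\end{equation}
with deterministic $\alpha_t,\beta$. Set $\tx_t=X_t-x_t$. Expanding the square and using $\ip{u_t}{\tx_t}=e_t-z_t$ gives
\begin{equation}\label{eq:energy}
|\tx_{t+1}|^2-|\tx_t|^2=-(2\alpha_t-|w_t|^2)e_t^2-2\beta e_t\ip{\xi_t}{\tx_t}+n\sigma^2+2\alpha_t\eta^2+\mu_t,
\end{equation}
where
\[
\mu_t=2\alpha_t(e_tz_t-\eta^2)+(|h_t|^2-n\sigma^2)+2\ip{h_t}{\tx_t-w_te_t}.
\]
The $\mu_t$ are martingale differences however $u_t$ is chosen. For $\beta=0$, averaging (\ref{eq:energy}) shows that the computable quantity
\begin{equation}\label{eq:V}
V=\frac1T\sum_{t\le T}(2\alpha_t-|w_t|^2)e_t^2
\end{equation}
is close to $n\sigma^2+2\bar\alpha\eta^2$, where $\bar\alpha$ is the average step size. The accuracy depends on the size of $\tx_t$. Steps of order $1/L$ keep $\tx_t$ small, while steps of constant order give $\eta^2$ a large coefficient. We obtain both effects by alternating between them. For $\beta>0$ there is one more unknown, the average of $|\tx_t|^2$, and a third run eliminates it. Algorithm \ref{alg} gives both versions.

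\begin{algorithm}[t]
\caption{Gradient Energy Variance Estimator}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{For $L$-observable regressors.} Cut time into windows of length $L$, and run (\ref{eq:og}) twice with $\beta=0$. Run 1 uses $\alpha_t=1/(16L)$. Run 2 uses $\alpha_t=1/4$ in odd windows and $\alpha_t=1/(16L)$ in even windows. With $V_j$ given by (\ref{eq:V}), return
\[
\widehat{\eta^2}=\frac{V_2-V_1}{2(\bar\alpha_2-\bar\alpha_1)},\qquad \widehat{\sigma^2}=\frac{V_1-2\bar\alpha_1\widehat{\eta^2}}{n}.
\]
\STATE \textbf{For $\rho$-randomized regressors.} Let $\alpha_0$ be a small absolute constant. Run (\ref{eq:og}) three times, with constant parameters $(\alpha_j,\beta_j)=(\alpha_0,\alpha_0),(2\alpha_0,\alpha_0),(2\alpha_0,2\alpha_0)$. Set
\[
F_j=V_j+\frac{2\beta_j}{T}\sum_{t\le T}\ip{\xi_t}{x_t^{(1)}-x_t^{(j)}}\big(e_t^{(1)}+e_t^{(j)}\big),
\]
and return $\widehat{\eta^2}=(F_2-F_1)/(2\alpha_0)$ and $\widehat{\sigma^2}=(2F_1-F_3)/n$.
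\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
The estimates of Algorithm \ref{alg} satisfy
\[
\E\Big[n\big|\widehat{\sigma^2}-\sigma^2\big|+\big|\widehat{\eta^2}-\eta^2\big|\Big]\lesssim
\begin{cases}
\kappa^2L/\sqrt T&\text{for $L$-observable regressors, } L\le\sqrt T,\\
\kappa^2/\sqrt{\rho T}&\text{for $\rho$-randomized regressors, } 1/T\le\rho\le1.
\end{cases}
\]
\end{thm}

The main result is that neither rate can be substantially improved, near any parameter value.

\begin{thm}\label{thm:lower}
Fix $n\ge2$ and $\sigma,\eta>0$, let the noises be Gaussian, and let $T\ge3$. For a constant $c>0$, consider either of two cases:
\begin{enumerate}
\item[(i)] $n\le L\le\sqrt T$ and $\Delta=cL/\sqrt{T\log L}$;
\item[(ii)] $(\log T)/T\le\rho\le1/n$ and $\Delta=c/\sqrt{\rho T}$.
\end{enumerate}
There are a pair $(\sigma'^2,\eta'^2)$ within $O(\Delta)$ of $(\sigma^2,\eta^2)$ and a feedback policy with the following property. Every estimator of either variance errs by at least $\Delta$, with probability at least $1/4$, under one of the two pairs. In case (i) the regressors are unit vectors and are $L$-observable on every path. In case (ii) they have the form (\ref{eq:dither}).
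\end{thm}

\begin{cor}
Fix $n\ge2$. Let $\mathcal R_T$ be the minimax expected absolute error for either variance, over $(\sigma^2,\eta^2)\in[1,2]^2$ and a class of feedback policies, with Gaussian noises. In the ranges of Theorem \ref{thm:lower},
\[
\frac{L}{\sqrt{T\log L}}\lesssim\mathcal R_T(L\text{-observable})\lesssim\frac L{\sqrt T},
\qquad
\mathcal R_T(\rho\text{-randomized})\asymp\frac1{\sqrt{\rho T}} .
\]
Over all feedback policies with unit regressors, $\mathcal R_T\gtrsim(\log T)^{-1/2}$ for $T\ge n^2$.
\end{cor}

The corollary follows by applying Theorem \ref{thm:lower} at $(3/2,3/2)$, with $L=\lfloor\sqrt T\rfloor$ for the last claim. The lower bounds hold even if the estimator knows the policy. Algorithm \ref{alg} does not use the policy, and takes $O(n)$ operations per observation.

Observability can be checked after the data are collected. Given arbitrary regressors, switch to cycling through the basis after the first window of length $L\ge n$ whose Gram matrix is not $\succeq I$. The modified sequence is always $2L$-observable. It equals the original one on the event that the latter is $L$-observable. Hence, for $2L\le\sqrt T$, the algorithm with window $2L$ obeys the first bound of Theorem \ref{thm:upper} with the expectation restricted to that event.

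The method also estimates a full process covariance $Q$. The proof uses the covariance of $h_t$ only through its trace, so $n\widehat{\sigma^2}$ estimates $\tr Q$. For $I\preceq G\preceq2I$, replace $(X_t,u_t,\xi_t)$ by $(GX_t,G^{-1}u_t,G\xi_t/2)$. This changes $L$ to $4L$ and $\rho$ to $\rho/2$, and gives an estimate of $\tr(G^2Q)$. A set of $n(n+1)/2$ choices of $G$ determines $Q$.

We close with an informal account of Theorem \ref{thm:lower}. Take two parameter pairs at distance $\delta$, and write the difference of their Kalman means as $\delta Z_t$. A policy that keeps $u_t\perp Z_t$ makes the two forecasts equal. For suitable pairs, the two forecast variances also agree, up to $O(\delta/|Z_t|)$. Under this policy $Z_t$ moves like a random walk with steps of order one. We show that $|Z_t|$ can be held near any level $r$ by tilting $u_t$ slightly, and that this reveals only $O(\delta^2/r^2)$ information per step. Meanwhile the hyperplane $Z_t^\perp$ turns by about $1/r$ per step. Over $L$ steps this gives a Gram matrix of order at least $L^2/r^2$, so observability permits $r\approx L$. An independent perturbation instead reveals $\delta^2\rho^2r^2$ per step, and balancing this against $\delta^2/r^2$ gives $r=\rho^{-1/2}$.

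\section{Properties of the two filters}\label{sec:prop}

Set $d=n-1$. There are unique $v_*>0$ and $K\in(0,1)$ with $d\sigma^2=K^2v_*$ and $\eta^2=(1-K)v_*$. These are the steady state forecast variance and gain of a coordinate that is observed once every $d$ steps. Rescale the observations so that $v_*=1$. For $0<\delta\le\delta_0$, where $\delta_0\le K/2$ is a small constant, define the second pair by
\begin{equation}\label{eq:pair}
K'=K-\delta,\qquad d\sigma'^2=K'^2,\qquad\eta'^2=1-K' .
\end{equation}
Let $\PP_T,\PP_T'$ be the laws of the recorded data up to time $T$ under the two pairs.

\begin{thm}\label{thm:KL}
There is a constant $r_1$ such that for all $r_*\ge r_1$, $0\le\rho\le r_*^{-2}$ and $0<\delta\le\delta_0$, some feedback policy of the form (\ref{eq:dither}) satisfies
\[
\KL(\PP_T\,\|\,\PP_T')\lesssim\delta^2\big(T/r_*^2+\log r_*\big)\qquad\text{for all }T.
\]
For $\rho=0$ its regressors are $L$-observable on every path, with $L=O(r_*\sqrt{\log r_*})$.
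\end{thm}

Run (\ref{eq:kalman}) with both pairs on the same data. For a quantity $F$ of the first filter, let $F'$ be its counterpart in the second, and put $\dot F=(F-F')/\delta$. Define
\[
Z_t=\dot m_t,\qquad o_t=\ip{u_t}{Z_t},\qquad g_t=\sqrt{v_t}\,\dot k_t,\qquad \eps_t=(Y_t-\ip{u_t}{m_t})/\sqrt{v_t}.
\]
All of these are computable from the data. From now on, probabilities refer to the first pair. Under it $\eps_t$ is standard normal, and independent of the earlier data and of $(u_t,\xi_t)$. Subtracting the two mean updates gives
\begin{equation}\label{eq:Z}
Z_{t+1}=Z_t-k_t'o_t+g_t\eps_t .
\end{equation}
We call $I_t=o_t^2/v_t'+(\dot v_t/v_t')^2$ the \emph{cost} of step $t$, and write $\E_t$ for expectation over $\eps_t$.

\begin{lem}\label{lem:general}
The following hold for every feedback policy, with $W_t=\ip{Z_t}{P_t'^{-1}Z_t}$.
\begin{enumerate}
\item[(a)] $(1-O(\delta))P_t\preceq P_t'\preceq(1+O(\delta))P_t$, and $\KL(\PP_T\|\PP_T')\le\delta^2\,\E\sum_{t\le T}I_t$.
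\item[(b)] $\sqrt{W_{t+1}}\le\sqrt{W_t}+O(|\eps_t|)$, and
$\E_tW_{t+1}\le(1+\sigma'^2/\|P_t'\|)^{-1}(W_t-o_t^2/v_t')+O(1)$.
\item[(c)] A stretch that starts at time $t$ and is stopped after $\tau$ steps has expected cost at most $W_t+O(\E\tau)$, conditionally on the past.
\end{enumerate}
\end{lem}

To estimate both filters at once, put $[F]=|F|+\frac K2|\dot F|$ for scalar $F$. Since $\delta\le K/2$, we have $|F'|\le[F]$ and $[FG]\le[F][G]$. Also $[1-K]=\lambda^d$, where $\lambda=(1-K/2)^{1/d}<1$. For vectors and matrices put $[B]=\max_i\lambda^{-i}[B_i]$ and $[A]=\max_{i,j}\lambda^{-i-j}[A_{ij}]$.

The policy maintains an orthonormal frame $f^1,\dots,f^n$ with $f^n=Z_t/|Z_t|$. In this frame write
\[
P_t=\begin{pmatrix}D+A_t&B_t\\B_t^*&C_t\end{pmatrix},\qquad D=\mathrm{diag}\big(K-(i-1)\sigma^2\big)_{i\le d},\qquad b_t=(B_t)_1,
\]
and likewise for $P_t'$, with $D'$ in place of $D$. With $r=|Z_t|$ and $\ell=\log r$, call the state \emph{ready} if
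\[
C_t\le\ell^2r/2,\qquad[B_t]\le\ell^4,\qquad[A_t]\le\ell^6/r .
\]
The policy is made of blocks and resets.

A \emph{block} starts from a ready state, and $r,\ell$ keep their initial values throughout it. It has a control parameter $a$ with $|a|\le r^{-0.85}$. Put $N=\lceil r^{3/2}\rceil$ and $M=\lceil c_1r\sqrt\ell\rceil$, where $c_1$ is a large constant. Each of the $N$ steps uses
\[
\bar u_t=\sqrt{1-\chi_t^2}\,f^1+\chi_tf^n,\qquad\chi_t=-ab_t'/|Z_t| .
\]
The frame is then turned by the smallest rotation that takes $f^n$ to $Z_{t+1}/|Z_{t+1}|$, and its first $d$ vectors are reordered as $f^2,\dots,f^d,f^1$. The block is aborted after step $t$ if any of the following occurs:
\begin{enumerate}
\item[(A1)] $|\eps_t|>\ell$;
\item[(A2)] the block has $\lceil\ell^2\rceil$ consecutive steps with $|\eps_s|<1$;
\item[(A3)] $\big||Z_{t+1}|-r\big|>r^{0.8}$;
\item[(A4)] the block has $M$ consecutive regressors whose Gram matrix is not $\succeq I$.
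\end{enumerate}

\begin{lem}\label{lem:block}
Let $r$ exceed a sufficiently large constant, and let $\rho\le r^{-2}$. Let $\mathcal G$ be the event that the block is not aborted, and let $r+\Delta r$ be the value of $|Z|$ when it ends. Conditionally on the past:
\begin{enumerate}
\item[(a)] On $\mathcal G$, the final state is ready.
\item[(b)] $\PP(\mathcal G^c)\le r^{-8}$ and $\E[1+(r+\Delta r)^2;\mathcal G^c]\lesssim r^{-2}$.
\item[(c)] $\E[\Delta r;\mathcal G]=a\sigma'^2N+O(N/r)$ and $\E[(\Delta r)^2;\mathcal G]\lesssim N$.
\item[(d)] The expected cost of the block is $O\big(N(a^2+r^{-2})\big)$.
\end{enumerate}
\end{lem}

A \emph{reset} consists of rounds, and depends on a large integer $r_0$. In each round $\bar u_t$ makes $r_0$ cycles through $\be_2,\dots,\be_n$, and then $r_0$ cycles through $\be_1,\dots,\be_d$. After each round, the frame is taken to be the standard basis turned by a smallest rotation that takes $\be_n$ to $Z_t/|Z_t|$. The reset ends if $2r_0\le|Z_t|\le3r_0$ and the state is ready.

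\begin{lem}\label{lem:reset}
For every sufficiently large $r_0$ there are $\rho_0,\Gamma_0>0$, independent of $\delta$, such that the following holds for $\rho\le\rho_0$. A reset begun at time $t$, after any history, ends almost surely and has expected cost at most $\Gamma_0(1+|Z_t|^2)$.
\end{lem}

The policy of Theorem \ref{thm:KL} begins with a reset, and starts a block whenever a reset ends. Each block uses
\begin{equation}\label{eq:control}
a=a_0\Big(\frac1r-\frac1{r_*-r}\Big),
\end{equation}
with $a_0$ a large constant. A completed block is followed by another block if it ends with $r_0\le|Z|\le r_*-r_*^{0.9}$. Every other block is followed by a reset.

\section{Conclusion And Future Work}

Under feedback, the rate at which the variances of a dynamic regression can be learned depends on observability and on randomization. We have determined this dependence in every fixed dimension, and shown that a few gradient runs attain it.

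Some questions remain. The bounds for $L$-observable regressors differ by $\sqrt{\log L}$, and we have not optimized the dependence on $n$. We do not know whether a logarithmic rate is attainable under unrestricted feedback when $\sigma$ is bounded away from zero. Finally, our policy is designed to hide the parameters, and it would be useful to know the rates under standard control and pricing rules.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Outline}

Section \ref{app:upper} proves the upper bounds. Sections \ref{app:general}--\ref{app:reset} prove the three lemmas of Section \ref{sec:prop}, and Section \ref{app:main} derives the lower bounds from them. Section \ref{app:fixed} justifies the comparison with fixed regressors.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By scaling, assume $\kappa=1$. In every run $\alpha_t\le1/4$ and $|w_t|\le1$. Fourth moments of $\tx_t$ are finite by induction, and
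\begin{equation}\label{eq:mu}
\E[\mu_t\mid\F_t]=0,\qquad\E\mu_t^2\lesssim1+\E|\tx_t|^2 .
\end{equation}

\paragraph{Observable regressors.} Here $2\alpha_t-|w_t|^2\ge\alpha_t$, so (\ref{eq:energy}) gives
\begin{equation}\label{eq:onestep}
\E|\tx_{t+1}|^2\le\E|\tx_t|^2-\alpha_t\E e_t^2+2 .
\end{equation}
Consider a window that starts at $t$ and has step size $\alpha=1/(16L)$. For $s$ in this window,
\[
\ip{u_s}{\tx_t}=e_s-z_s+\alpha\sum_{t\le j<s}\ip{u_s}{u_j}e_j-\ip{u_s}{X_s-X_t}.
\]
Take $\ell^2$ norms over the window. The left side has norm at least $|\tx_t|$ by observability. The third term on the right has norm at most $4\alpha L(\sum_se_s^2)^{1/2}$. Also $\sum_s\E|X_s-X_t|^2\le L^2$. Hence $\E|\tx_t|^2\lesssim\sum_s\E e_s^2+L^2$, and summing (\ref{eq:onestep}) gives
\[
\E|\tx_{t+L}|^2\le(1-c/L)\E|\tx_t|^2+O(L).
\]
By (\ref{eq:onestep}), any other window or part of a window adds at most $2L$. In both runs every even window has the small step size, so $\E|\tx_t|^2\lesssim L^2$ for all $t\le T+1$. Averaging (\ref{eq:energy}) and using (\ref{eq:mu}), we get
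\[
\E\big|V_j-n\sigma^2-2\bar\alpha_j\eta^2\big|\lesssim L/\sqrt T+L^2/T .
\]
The claim follows, since $\bar\alpha_2\ge1/8$ and $\bar\alpha_1\le1/16$.

\paragraph{Randomized regressors.} Put $\mathsf S_t=\sum_j|\tx_t^{(j)}|^2$ and $\mathsf E_t=\sum_j(e_t^{(j)})^2$. In each run $|w_t|\le6\alpha_0$ and
\begin{equation}\label{eq:iv}
\E[\xi_te_t\mid\F_t]=\rho\,\tx_t .
\end{equation}
For $\alpha_0\le1/36$, (\ref{eq:energy}) therefore gives
\begin{equation}\label{eq:S}
\E[\mathsf S_{t+1}-\mathsf S_t\mid\F_t]\le-2\alpha_0\rho\,\mathsf S_t-\alpha_0\E[\mathsf E_t\mid\F_t]+6 .
\end{equation}
In particular $\E\mathsf S_t\lesssim1/\rho$.

We also need a bound on $\mathsf S_t\mathsf E_t$. Let $J_t=\sum_j|\tx_{t+1}^{(j)}-\tx_t^{(j)}|^2\le72\alpha_0^2\mathsf E_t+6|h_t|^2$. Then $(\mathsf S_{t+1}-\mathsf S_t)^2\le8\mathsf S_tJ_t+2J_t^2$. Since $\ip{u_t}{\tx_t^{(j)}}^2\le4\mathsf S_t$, we have $\E[\mathsf E_t^2\mid\F_t]\lesssim\mathsf S_t\E[\mathsf E_t\mid\F_t]+1$. Hence, with $c'$ independent of $\alpha_0$,
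\[
\E(\mathsf S_{t+1}-\mathsf S_t)^2\le c'\alpha_0^2\,\E\mathsf S_t\mathsf E_t+c'(\E\mathsf S_t+1).
\]
Choose $\alpha_0\le1/c'$, and add the expectation of (\ref{eq:S}) multiplied by $2\mathsf S_t$. This gives
$\E\mathsf S_{t+1}^2\le\E\mathsf S_t^2-\alpha_0\E\mathsf S_t\mathsf E_t+O(1/\rho)$, so
\begin{equation}\label{eq:SE}
\sum_{t\le T}\E\mathsf S_t\mathsf E_t\lesssim T/\rho .
\end{equation}

Let $G_j=\frac\rho T\sum_t|\tx_t^{(j)}|^2$. By (\ref{eq:iv}), the variables
\[
e_t^{(j)}\ip{\xi_t}{\tx_t^{(j)}}\qquad\text{and}\qquad\ip{\xi_t}{x_t^{(1)}-x_t^{(j)}}\big(e_t^{(1)}+e_t^{(j)}\big)
\]
have conditional means $\rho|\tx_t^{(j)}|^2$ and $\rho(|\tx_t^{(j)}|^2-|\tx_t^{(1)}|^2)$. Their squares are $O(\mathsf S_t\mathsf E_t)$. By (\ref{eq:SE}), their time averages are within $O((\rho T)^{-1/2})$ of $G_j$ and $G_j-G_1$, in root mean square. Averaging (\ref{eq:energy}) now yields
\[
\E\big|F_j-n\sigma^2-2\alpha_j\eta^2+2\beta_jG_1\big|\lesssim(\rho T)^{-1/2}+(\rho T)^{-1}.
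\]
In $F_2-F_1$ only the term $2\alpha_0\eta^2$ remains, and in $2F_1-F_3$ only $n\sigma^2$ remains. \qed

\section{Proof of Lemma \ref{lem:general}}\label{app:general}

The map $(P,\sigma^2,\eta^2)\mapsto(P^{-1}+uu^*/\eta^2)^{-1}+\sigma^2I$ is monotone in each argument and homogeneous of degree one. By induction this gives the comparison in (a), and also $v_t/v_t'=1+O(\delta)$. Under a feedback policy the conditional law of $Y_t$ is $N(\ip{u_t}{m_t},v_t)$, and the choice of $(u_t,\xi_t)$ has the same conditional law for both pairs. Step $t$ thus contributes
\[
\tfrac12\big(v_t/v_t'-1-\log(v_t/v_t')+\delta^2o_t^2/v_t'\big)\le\delta^2I_t
\]
to the chain rule for the divergence.

For (b), drop the index $t$. Put $\Pi=P'-v'k'k'^*$ and $|x|_\Pi^2=\ip{x}{\Pi^{-1}x}$. Since $I-k'u^*=\Pi P'^{-1}$,
\begin{equation}\label{eq:contract}
|(I-k'u^*)x|_\Pi^2=\ip{x}{P'^{-1}x}-\ip ux^2/v',\qquad P_{t+1}'\succeq(1+\sigma'^2/\|P'\|)\,\Pi .
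\end{equation}
Direct substitution gives $\dot k=\big((I-k'u^*)\dot Pu+k'\big)/v$. By (a) and (\ref{eq:contract}), the first term in the numerator has $|\cdot|_\Pi$ norm $O(\sqrt v)$. Also $k'=\Pi u/\eta'^2$, so $|k'|_\Pi^2\le1/\eta'^2$. Hence $|g|_\Pi=O(1)$. Applying (\ref{eq:contract}) to (\ref{eq:Z}) proves (b). As $\dot v/v'=O(1)$, it follows that $I_t+\E_tW_{t+1}\le W_t+O(1)$, and optional stopping gives (c). \qed

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

In this section $\tO$ hides a fixed power of $\ell$. Error terms in formulas that hold for both filters are bounded in the norm $[\cdot]$. The quantities $u_t,\eps_t,Z_t$ and the frame are common to the two filters. By Lemma \ref{lem:general}(a), $[C_t]\lesssim C_t$. For a vector $x$, let $x_\parallel$ be its first $d$ coordinates in the current frame and $x_n$ the last. We use the standard bound
\begin{equation}\label{eq:mart}
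\PP\Big(\max_{s\le m}\Big|\sum_{t\le s}\theta_t\eps_t\Big|>y\Big)\le2e^{-y^2/(2m\theta^2)}\qquad\text{for predictable }|\theta_t|\le\theta .
\end{equation}

\paragraph{One step.} Suppose that
\begin{equation}\label{eq:H}
\big||Z_t|-r\big|\le r^{0.8},\qquad C_t\le\ell^2r,\qquad[B_t]\le\ell^4,\qquad[A_t]\le\ell^6/r .
\end{equation}
Drop the index $t$. We have $u=\be_1+O(r^{-1.8})$ and $o=-ab'+O(1/r)=O(r^{-0.8})$. Consequently
\begin{equation}\label{eq:Pu}
\begin{gathered}
(Pu)_\parallel=K\be_1+A\be_1+\tO(r^{-1.8}),\qquad(Pu)_n=b+\tO(r^{-0.8}),\\
v=1+A_{11}+\tO(r^{-1.8}).
\end{gathered}
\end{equation}
Thus $k_\parallel=K\be_1+\tO(1/r)$ and $k_n=b+\tO(r^{-0.8})$. Since $\dot K=1$, also $g_\parallel=\be_1+\tO(1/r)$ and $g_n=\dot b+\tO(r^{-0.8})$. In the old frame, the three blocks of $P_{t+1}$ are
\begin{gather*}
D-K^2\be_1\be_1^*+\sigma^2I+(I-K\be_1\be_1^*)A(I-K\be_1\be_1^*)+\tO(r^{-1.8}),\\
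(I-K\be_1\be_1^*)B+\tO(r^{-0.8}),\qquad C+\sigma^2-b^2+\tO(r^{-0.8}).
\end{gather*}
Suppose also that $|\eps|\le\ell$. By (\ref{eq:Z}), $(Z_{t+1})_\parallel=\eps\be_1+\tO(r^{-0.8})$ and $(Z_{t+1})_n=|Z|-k_n'o+g_n\eps$. Hence
\begin{equation}\label{eq:radial}
|Z_{t+1}|=|Z_t|+ab_t'^2+(g_t)_n\eps_t+O\big((1+|b_t'|+\eps_t^2)/r\big).
\end{equation}
Up to $O(|\phi|^2)$, the rotation sends $f^i$ to $f^i-\phi_if^n$ for $i\le d$, and $f^n$ to $f^n+\sum_i\phi_if^i$, where
\begin{equation}\label{eq:phi}
\phi=\eps\be_1/|Z|+\tO(r^{-1.8}).
\end{equation}
Let $\hat B,\hat C$ be the second and third blocks above. The rotation adds $-\phi\hat B^*-\hat B\phi^*+\hat C\phi\phi^*+\tO(r^{-2})$ to the first block, $-\hat C\phi+\tO(1/r)$ to the second, and $\tO(1/r)$ to the third. Because $K^2=d\sigma^2$, the reordering turns $D-K^2\be_1\be_1^*+\sigma^2I$ into $D$. With $\Lambda(x_1,\dots,x_d)=(x_2,\dots,x_d,(1-K)x_1)$, we obtain
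\begin{align}
A_{t+1}&=\Lambda A_t\Lambda^*+O\big(|\eps_t|[B_t]/r+\eps_t^2C_t/r^2\big)+\tO(r^{-1.8}),\label{eq:A}\\
B_{t+1}&=\Lambda B_t-(C_t\eps_t/|Z_t|)\,\be_d+\tO(r^{-0.8}),\label{eq:B}\\
C_{t+1}&=C_t+\sigma^2-b_t^2+\tO(r^{-0.8}).\label{eq:C}
\end{align}
The weights in $[\cdot]$ give $[\Lambda B]\le\lambda[B]$ and $[\Lambda A\Lambda^*]\le\lambda[A]$. Applying (\ref{eq:B}) over $d$ steps gives
\begin{equation}\label{eq:b}
b_{t+d}=(1-K)b_t-C_t\eps_t/|Z_t|+\tO(r^{-0.8}).
\end{equation}

\paragraph{Part (a).} We show by induction that (\ref{eq:H}) holds as long as the block has not been aborted. Its first condition is enforced by (A3). With $\lambda_1=(1+\lambda)/2$, equations (\ref{eq:A}) and (\ref{eq:B}) give
\[
[B_{t+1}]\le\lambda\ell^4+O(\ell^3)\le\lambda_1\ell^4,\qquad[A_{t+1}]\le\big(\lambda\ell^6+O(\ell^5)\big)/r\le\lambda_1\ell^6/r .
\]
By (\ref{eq:C}), in one step $C_t$ rises by at most $1$ and falls by at most $\tO(1)$. Cut the block into runs of $j=\lceil\ell^2\rceil+d$ steps. If a run starts with $C_t\ge\ell^2r/8$, then $C_t\ge\ell^2r/9$ throughout it. By (A2), one of its first $\lceil\ell^2\rceil$ steps has $|\eps_t|\ge1$, and then $|b_t|+|b_{t+d}|\ge\ell^2/10$ by (\ref{eq:b}). Such a run therefore lowers $C_t$ by at least $\ell^4/200-j\ge\ell^3$. It follows that $C_t\le\ell^2r/2+j$ at all times, which closes the induction.

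Since $\ell^3\lfloor N/j\rfloor>\ell^2r$, a completed block ends with $C_t\le\ell^2r/4$. All three conditions of readiness then hold with a constant factor to spare. By (A3), $|Z|$ has changed by a factor $1+O(r^{-0.2})$, so the final state is ready.

\paragraph{Part (b).} The events (A1) and (A2) have probability at most $Ne^{-c\ell^2}$. Let $\mathcal M_t$ be the sum of $(g_s)_n\eps_s$ over the steps $s\le t$ played in the block. Unless (A1) occurs, (\ref{eq:radial}) gives $|Z_{t+1}|-r=\mathcal M_t+\tO(r^{0.65})$. As $(g_s)_n=\tO(1)$, (\ref{eq:mart}) bounds the probability of (A3) without (A1) by $\exp(-r^{0.05})$.

For (A4), fix $M$ consecutive steps. Use the frame at the first of them as coordinates, and undo the reorderings. The frame at time $t$ is then an orthogonal matrix $\Omega_t$, and $u_t=\Omega_t\be_{i(t)}+O(r^{-1.8})$, where $i(t)$ cycles through $1,\dots,d$. With $J_t=\be_{i(t)}\be_n^*-\be_n\be_{i(t)}^*$, (\ref{eq:phi}) gives
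\[
\Omega_{t+1}=\Omega_t+\eps_t\Omega_tJ_t/|Z_t|+\tO(r^{-1.8}).
\]
We apply (\ref{eq:mart}) entrywise twice, stopping the sums when the block ends or the preceding bound fails. The exceptional probability is $O(\exp(-r^{0.1}))$. The first application gives $\Omega_t=I+O(r^{-0.4})$. Then $\Omega_t/|Z_t|-I/r=O(r^{-1.2})$, and the second gives $\Omega_t=I+r^{-1}\sum_{s<t}\eps_sJ_s+O(r^{-0.6})$. At the $m\ge\lfloor M/d\rfloor$ times with $i(t)=1$ we thus have
\begin{equation}\label{eq:walk}
u_t=\be_1-S_t\be_n/r+O(r^{-0.6}),
\end{equation}
where the values $S_t$ form a standard Gaussian random walk.

The difference operator on $\RR^m$ has singular values $2\sin(\pi i/2m)$, $1\le i<m$ \citep[Lemma 5]{KMMC}. Hence $\min_y\sum(S_t-y)^2$ is a Gaussian quadratic form whose $i$-th largest eigenvalue is at least $m^2/(\pi i)^2$. Keep the first $j=\lceil160\ell\rceil$ eigenvalues. A chi-square variable with $j$ degrees of freedom is below $j/2$ with probability at most $e^{-j/16}\le r^{-10}$. Outside this event,
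\[
\min_y\sum(S_t-y)^2\ge m^2/(2\pi^2j)\ge16r^2,
\]
provided that $c_1$ is large enough.

Now let $x$ be a unit vector. If $|x_n|\ge1/2$, then (\ref{eq:walk}) gives $(\sum\ip{u_t}x^2)^{1/2}\ge2-O(\sqrt Mr^{-0.6})>1$. Otherwise $|x_i|\gtrsim1$ for some $i\le d$. The regressors $u_t=\be_i+O(r^{-0.4})$ then give $\sum\ip{u_t}x^2\gtrsim M$. So the Gram matrix is $\succeq I$. A union bound over at most $N$ windows proves $\PP(\mathcal G^c)\le r^{-8}$.

By (\ref{eq:Z}), in all cases $r+\Delta r\le2r+\tO(\max_t|\eps_t|)$, whose fourth moment is $O(r^4)$. The Cauchy--Schwarz inequality gives the rest of (b).

\paragraph{Parts (c) and (d).} All sums run over the steps played. Whether step $t$ is played is decided before $\eps_t$ is drawn. Summing (\ref{eq:C}) gives $\sum b_t^2\lesssim N$. By (\ref{eq:b}),
\[
\sum(C_t/r)^2\min(\eps_t^2,1)\lesssim N,
\]
where the last $d$ steps contribute only $\tO(1)$. Taking expectations, $\E\sum(C_t/r)^2\lesssim N$. Next, (\ref{eq:B}) and (\ref{eq:A}) imply
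\begin{align*}
[B_{t+1}]&\le\lambda[B_t]+O(1+|\eps_t|C_t/r),\\
r[A_{t+1}]&\le\lambda r[A_t]+O(1+|\eps_t|[B_t]+\eps_t^2C_t/r).
\end{align*}
Convolution with $(\lambda^j)_{j\ge0}$ is bounded on square summable sequences, and the initial values are $\tO(1)$. So we obtain in turn
\begin{equation}\label{eq:ms}
\E\sum[B_t]^2\lesssim N,\qquad\E\sum[A_t]^2\lesssim N/r^2 .
\end{equation}
By (\ref{eq:Pu}), $I_t\lesssim a^2[B_t]^2+[A_t]^2+r^{-2}$. This proves (d).

On $\mathcal G$, summing (\ref{eq:C}) for the second filter gives $\sum b_t'^2=\sigma'^2N+\tO(r)$. By (\ref{eq:radial}), on this event
\[
\Delta r=a\sigma'^2N+\mathcal M+\mathcal E,\qquad|\mathcal E|\lesssim r^{-1}\sum(1+[B_t]+\eps_t^2)=\tO(\sqrt r),
\]
where $\mathcal M$ is the final value of $\mathcal M_t$. We have $\E\mathcal M=0$, and (\ref{eq:ms}) gives $\E\mathcal M^2\lesssim N$ and $\E[|\mathcal E|;\mathcal G]\lesssim N/r$. By (b), $|\E[\mathcal M;\mathcal G]|\lesssim\sqrt Nr^{-4}$. Since also $(aN)^2\lesssim N$, part (c) follows. \qed

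\section{Proof of Lemma \ref{lem:reset}}\label{app:reset}

Implied constants in this section do not depend on $r_0$. For small $\rho$, each round contains $n$ regressors close to the standard basis. Inverting them estimates the state with mean square error $O(r_0)$. The matrix $P_t$ is the least error covariance for the realized regressors treated as fixed. Hence $\|P_t\|,\|P_t'\|\lesssim r_0$ from the second round on. By Lemma \ref{lem:general}(b), a round after the first, begun at the value $W$, ends at an expected value of at most
\begin{equation}\label{eq:round}
(1-c)W+O(r_0).
\end{equation}
Choose $c_2$ so that this is at most $W-1$ when $W>c_2r_0$. We claim that if $W\le c_2r_0$, the round ends the reset with probability at least some $p_0=p_0(r_0)>0$.

First let $\rho=0$, and consider either half of the round. The block of $P_t$ on the $d$ observed coordinates obeys its own recursion (\ref{eq:kalman}). This recursion has a periodic diagonal solution $P_t^\circ$, with gain $Ku_t$ and forecast variance $1$, which equals $D$ at the start of every cycle. Let $\Phi_t$ and $\Phi_t^\circ$ be the products of $I-k_su_s^*$ and of $I-Ku_su_s^*$ on these coordinates, from the start of the half. The observed block of $P_t-P_t^\circ$ equals its initial value multiplied by $\Phi_t$ on the left and by $\Phi_t^{\circ*}$ on the right. The covariance with the unobserved coordinate is multiplied by $\Phi_t$.

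After one cycle, the observed block lies between two positive constant multiples of the identity. From then on, Section \ref{app:general} applied to this block shows that each factor has $[\cdot]=O(1)$. By (\ref{eq:contract}), a product of $j$ consecutive factors has norm $O(e^{-cj})$ in either filter. The product rule for divided differences then gives $[\Phi_t],[\Phi_t^\circ]\le r_0^{O(1)}e^{-cj}$ after $j$ steps.

Call a quantity negligible if its $[\cdot]$ norm is at most $r_0^{O(1)}e^{-cr_0}$. We have shown the following.
\begin{itemize}
\item At the last step of the first half, $k_t-K\be_n$ and $v_t-1$ are negligible. Hence $|g_t-\be_n|$ is exponentially small in $r_0$.
\item Throughout the second half, the entries $(P_t)_{in}$, $i\le d$, are negligible, and so is $(k_t)_n$.
\item At the end, the leading $d\times d$ block differs negligibly from $D$, and $(P_t)_{nn}\lesssim r_0$.
\end{itemize}

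Consider the following event. At the last step of the first half, $\eps_t$ is within $1/2$ of the value that makes $(Z_{t+1})_n=5r_0/2$. At all other steps, $|\eps_t|\le1$. By Lemma \ref{lem:general}(b), that value and all the $|Z_t|$ are at most $r_0^{O(1)}$. So the event has probability at least some $p_0(r_0)>0$.

On this event, $(Z_t)_n$ changes by an exponentially small amount in the second half. The other coordinates contract exponentially and, after the first cycle, receive increments of size $O(1)$. They therefore end at $O(1)$. The final frame differs from the standard basis by $O(1/r_0)$, and in this frame
\[
|Z|=5r_0/2+O(1),\qquad C\lesssim r_0,\qquad[B]\lesssim1,\qquad[A]\lesssim1/r_0 .
\]
For large $r_0$, the reset ends with a margin in every inequality.

Now fix $r_0$. The update of $(P_t,\dot P_t,Z_t)$ is a rational function of these variables and of $(u_t,\eps_t,\delta,\sqrt{v_t})$, with denominators bounded below. On the event above, all arguments stay in a bounded set for a bounded number of steps. The final state is thus Lipschitz in the regressors, uniformly in $\delta$ and in the initial state. So the same event ends the reset for all $\rho\le\rho_0(r_0)$, which proves the claim.

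Finally, assign the value $W+\Theta$ to the start of each round after the first, and the value $0$ once the reset has ended. By (\ref{eq:round}) and the claim, for $\Theta$ a large multiple of $r_0/p_0$ this value falls by at least $1$ per round in expectation. The first round raises the expectation of $W$ by $O(r_0)$. The expected number of rounds is therefore at most $W_t+\Theta+O(r_0)$. Lemma \ref{lem:general}(c) and $W_t\le|Z_t|^2/\sigma'^2$ finish the proof. \qed

\section{Proofs of Theorems \ref{thm:KL} and \ref{thm:lower}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
We choose $a_0$, $r_0$, $r_1$ and a further constant $\Gamma$ to be large, in this order. For $0<r<r_*$ put
\[
x=\frac1r,\quad y=\frac1{r_*-r},\quad H=(r_*y)^{30},\quad U(r)=\log(r_*x)+H,\quad Q=x^2+Hy^2 .
\]
Then $U\ge0$, $\partial_rU=-x+30Hy$, and $0\le\partial_r^2U\lesssim Q$. The ratio $Hxy/Q$ depends only on $r/r_*$, and tends to zero at both ends of $(0,1)$. Hence
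\begin{equation}\label{eq:cross}
x|\partial_rU|\lesssim Q,\qquad31Hxy\le Q/2+O(r_*^{-2}).
\end{equation}

Every block starts with $r_0\le r\le r_*-r_*^{0.9}$. The control (\ref{eq:control}) thus satisfies $|a|\le a_0r^{-0.9}\le r^{-0.85}$, and Lemma \ref{lem:block} applies. By (\ref{eq:cross}),
\[
a\,\partial_rU=-a_0(x-y)(x-30Hy)\le-a_0Q/2+O(a_0r_*^{-2}).
\]
On $\mathcal G$ we have $|\Delta r|\le r^{0.8}$, and over this range $\partial_r^2U$ changes by a factor of at most two. Taylor's formula and Lemma \ref{lem:block}(c) give
\begin{equation}\label{eq:drift}
\E[U(r+\Delta r)-U(r);\mathcal G]\le\sigma'^2Na\,\partial_rU+O(NQ)\le-2NQ+O(N/r_*^2),
\end{equation}
once $a_0$ is a large enough constant. By Lemma \ref{lem:block}(d), the expected cost of the block is $O(NQ)$.

Call a block, together with the reset that follows it if there is one, an \emph{episode}. Let $r^+$ be the value of $|Z|$ at the start of the next block. After a reset, $2r_0\le r^+\le3r_0$, and $H(r^+)\le1.1$ if $r_1$ is large. A reset occurs in three cases.
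\begin{itemize}
\item The block is completed and $r+\Delta r<r_0$. Then $U(r+\Delta r)-U(r^+)\ge1/2$, and the reset has expected cost at most $\Gamma_0(1+r_0^2)$.
\item The block is completed and $r+\Delta r>r_*-r_*^{0.9}$. Then $U(r+\Delta r)\ge r_*^3$ and $U(r^+)\le\log r_*+2$, and the reset has expected cost at most $\Gamma_0(1+r_*^2)$.
\item The block is aborted. Then $U(r^+)-U(r)\le\log r+1$. By Lemmas \ref{lem:block}(b) and \ref{lem:reset}, this case adds at most $r^{-8}(\log r+1)\le NQ$ to the expected change of $U$, and $O(\Gamma_0r^{-2})=O(\Gamma_0NQ)$ to the expected cost.
\end{itemize}
In the first two cases, the expected cost of the reset plus $\Gamma U(r^+)$ is at most $\Gamma U(r+\Delta r)$ when $\Gamma$ is large. Together with (\ref{eq:drift}), this gives
\[
\E\big[\text{cost of the episode}+\Gamma U(r^+)\big]\le\Gamma U(r)+O(\Gamma N/r_*^2),
\]
conditionally on the past.

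Sum this over the episodes that begin by time $T$. Their blocks have total duration at most $T+r_*^{3/2}+1$, and each has conditional expected duration at least $N/2$. So the expected sum of their values of $N$ is $O(T+r_*^{3/2})$. The initial reset starts from $Z_1=0$, has expected cost at most $\Gamma_0$, and ends with $U\le\log r_*+2$. Hence
\[
\E\sum_{t\le T}I_t\lesssim T/r_*^2+\log r_* ,
\]
and Lemma \ref{lem:general}(a) gives the bound on the divergence.

It remains to check observability for $\rho=0$. Let $M_*=\max\{\lceil c_1r_*\sqrt{\log r_*}\rceil,\,2dr_0\}$, and consider a window whose Gram matrix is not $\succeq I$. Any $2dr_0$ consecutive steps of a reset contain all the basis vectors. Together with (A4), this shows that the window meets each block or reset in at most $M_*$ steps. For the same reasons it contains no whole reset and no whole completed block. An aborted block is followed by a reset, so the window meets at most three blocks or resets. The regressors are therefore $(3M_*+1)$-observable.
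\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In case (i), take $\rho=0$ and $r_*=c'L/\sqrt{\log L}$, with $c'$ small enough that Theorem \ref{thm:KL} gives $L$-observability. In case (ii), take $r_*=\rho^{-1/2}$. In both cases the stated ranges imply $\log r_*\lesssim T/r_*^2$. If $r_*\ge r_1$, Theorem \ref{thm:KL} therefore gives
\[
\KL(\PP_T\|\PP_T')\lesssim\delta^2T/r_*^2 .
\]
If $r_*<r_1$, let $\bar u_t$ cycle through the standard basis. This sequence is $n$-observable, and the same bound follows from Lemma \ref{lem:general}.

Choose $\delta=c''r_*/\sqrt T$, with $c''$ so small that $\delta\le\delta_0$ and the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Every test between the two pairs thus errs with probability at least $1/4$ under one of them. By (\ref{eq:pair}), both $\sigma^2-\sigma'^2$ and $\eta'^2-\eta^2$ are of order $\delta$, and they exceed $2\Delta$ when $c$ is small. Apply this to the test that picks the value nearer to the estimate.
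\end{proof}

\section{Fixed Regressors}\label{app:fixed}

Let $\chi_1\ge\chi_2\ge\cdots$ be the singular values of the pseudo-inverse of $O_uS$. Let $s$ be the mean of all the $\chi_i^2$, and $s_+$ the mean of the largest quarter of them. For fixed regressors whose norms lie between two positive constants, Corollary 2 of \citet{KMMC} bounds the error of STVE by
\[
O\big((1-s/s_+)^{-1}\,T^{-1/2}\log^2T\big)
\]
at any fixed confidence level. As explained there, one may first discard some observations. We check that the first factor is bounded for large $T$, whatever the directions, if at least $T/2$ regressors are retained and their norms lie in $[1/3,1]$.

The $i$-th singular value of $O_uS$ is at most that of $S$, which is $O(nT/i)$. Hence $s_+\gtrsim1$. Next, let the vector $y$ be supported on every $m$-th retained time. Denote these times by $t_1<t_2<\cdots$, and put $t_0=0$. Then
\[
|(O_uS)^*y|^2=\sum_j(t_j-t_{j-1})\Big|\sum_{i\ge j}y_{t_i}u_{t_i}\Big|^2\ge\frac m4\sum_jy_{t_j}^2|u_{t_j}|^2\ge\frac m{36}|y|^2 .
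\]
So at least $\lfloor T/2m\rfloor$ of the $\chi_i^2$ are at most $36/m$. For a constant $m\ge72/s_+$, a constant fraction of the $\chi_i^2$ are thus at most $s_+/2$. All values outside the largest quarter are at most $s_+$, so $1-s/s_+\gtrsim1$.

\end{document}
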